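# Hidden inliers and minimax rates in the Heckman selection–contaminated normal model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim, Ordoñez, Punzo and Lachos (2024) equipped the Heckman selection model with contaminated normal errors, allowed both outliers and inliers, and studied its identifiability. We determine how accurately the outcome regression, intercept included, can be estimated uniformly over this model. We assume that the parameters are bounded, that the correlation stays away from $\pm1$, and that at least half of the population has error variance bounded away from zero. If the selection indices are positive and bounded away from zero, the minimax rate is $n^{-1/6}$, as for normal errors. If negative indices are allowed, so that most outcomes may be missing, the rate is exactly $n^{-1/8}$. The loss is caused by inliers that are almost never selected, and an arbitrarily small proportion of them suffices. For an unknown bounded normal scale mixture, with negative indices bounded away from zero, the rate is exactly $(\log n)^{-1/2}$. The results hold for every fixed design with an intercept in both equations.

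**Keywords:** Heckman selection model · Contaminated normal · Inliers · Minimax rate · Scale mixtures of normals

## 1 Introduction

When an outcome is recorded only for a self-selected part of a sample, its population mean must be recovered through a model for the selection. The standard choice is the model of Heckman (1979) with bivariate normal errors (SLn). To accommodate atypical observations, Marchenko and Genton (2012) used Student's $t$ errors, and Lim et al. (2024) used contaminated normal errors (SLcn). In the SLcn model the atypical component may have the *smaller* variance, so it describes inliers as well as outliers. Lim et al. treat identifiability through the results of Miao et al. (2016) on finite normal mixtures, and they suggest extensions to wider scale mixture families.

Identifiability does not say how much data is needed. The SLn information matrix can be singular at zero correlation, which produces the rate $n^{-1/6}$ (Lee and Chesher, 1986; Rotnitzky et al., 2000). Song (2026) proved uniform inverse bounds for that model and obtained the minimax rate $n^{-1/3}$ for its slopes. Ho and Nguyen (2019) analysed singularities of skew-normal mixtures, and Ma et al. (2024) found logarithmic rates when part of the missingness mechanism is unrestricted. These results do not give the cost of contaminating the errors of Heckman's model.

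This article finds that cost. Let the selection indices range over a compact interval $\mathcal I$. An index is positive exactly when the outcome is observed with probability above one half. Under the boundedness conditions (2) below, the minimax rates for the outcome regression are as follows.

| Error law | Indices | Minimax rate |
|---|---|---|
| Normal (known benchmark) | any $\mathcal I$ | $n^{-1/6}$ |
| Contaminated normal | $\min\mathcal I>0$ | $n^{-1/6}$ |
| Contaminated normal | $\min\mathcal I<0$ | $n^{-1/8}$ |
| Unknown normal scale mixture | $\max\mathcal I<0$ | $(\log n)^{-1/2}$ |

With a negative index, a unit is selected only if its error is large enough, so inliers practically never appear among the observed outcomes. The selection rate then no longer determines the index, which must be learned from the shape of the observed distribution. A related confounding of mixing weights with response probabilities occurs in Example 7 of Miao et al. (2016).

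These are worst-case rates. The least favourable parameters have small correlation and zero selection slopes, and they differ in the outcome intercept. They do not contradict root-$n$ estimation at a fixed regular parameter.

Several tools are borrowed. Moment matching and Newton interpolation are used as in Wu and Yang (2020), and limits of normalized differences as in Heinrich and Kahn (2018). The estimators follow Yatracos (1985), and one zero count follows Khovanskii (1991). The logarithmic lower bound adapts the WKB construction of approximate null functions (Davies, 1999; Dencker et al., 2004) to produce two positive mixing laws.

Section 2 fixes the setting, and Section 3 recalls the normal benchmark. Section 4 treats the SLcn model and Section 5 general scale mixtures. Section 6 concludes. The longer proofs are in the Appendices.

## 2 Background

We write $\phi$ and $\Phi$ for the standard normal pdf and cdf, and $\zeta_k=(\log\Phi)^{(k)}$, so that $\zeta_1$ is the inverse Mills ratio. A tilde marks a second parameter value, and $\Delta X=X-\tilde X$. We put $x_\pm=\max(\pm x,0)$. The constants in $\lesssim$ and $\asymp$, and the positive constants $c,C$, never depend on $n$ or on the values of the covariates.

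### 2.1 Selection models with normal scale mixture errors

For independent units $i\in\{1,\dots,n\}$, let
$$Y_{1i}=\boldsymbol x_i^\top\boldsymbol\beta+S_iZ_{1i},\qquad Y_{2i}=\boldsymbol w_i^\top\boldsymbol\gamma+S_iZ_{2i},\qquad C_i=\mathbb 1\{Y_{2i}>0\}.\tag{1}$$
Here $(Z_{1i},Z_{2i})$ is standard bivariate normal with correlation $\rho$ and is independent of $S_i^2\sim H$. We observe $(C_i,C_iY_{1i})$. The covariates are nonrandom, have fixed dimensions, and have first entry 1.

The SLn model requires $H$ to have one atom, and the SLcn model at most two. The scale mixture model (SLsm) allows any $H$. Multiplying the selection equation of Lim et al. (2024) by $\sigma$ gives (1) with $H=\nu_1\delta_{\sigma^2/\nu_2}+(1-\nu_1)\delta_{\sigma^2}$.

Fix $M\ge2$ and a compact interval $\mathcal I$ of positive length. In all three models we assume, for every $i$,
$$|\boldsymbol x_i^\top\boldsymbol\beta|\le M,\quad \boldsymbol w_i^\top\boldsymbol\gamma\in\mathcal I,\quad|\rho|\le1-\tfrac1M,\quad H((0,M])=1,\quad H([\tfrac1M,M])\ge\tfrac12.\tag{2}$$
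The minimax risk of a model is
$$R_n=\inf_{\hat{\boldsymbol\beta}}\ \sup\ \mathrm E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_n,\qquad\|\boldsymbol b\|_n^2=\frac1n\sum_{i=1}^n(\boldsymbol x_i^\top\boldsymbol b)^2 .$$

A single unit is described by $\theta=(\mu,g,\rho,H)$, where $\mu=\boldsymbol x^\top\boldsymbol\beta$ and $g=\boldsymbol w^\top\boldsymbol\gamma$. Write $v=s^2$ for a value of $S^2$. The observed outcome has subdensity
$$f(y)=\int\frac1s\,\phi\Big(\frac{y-\mu}s\Big)\,\Phi\Big(\frac{g+\rho(y-\mu)}{s\sqrt{1-\rho^2}}\Big)\,dH(v).$$
Its mass $p=\int\Phi(g/s)\,dH$ is bounded away from zero by (2), and
$$L(t):=\int e^{ty}f(y)\,dy=e^{\mu t}\int \mathcal K(t;v,g,\rho)\,dH(v),\qquad \mathcal K=e^{vt^2/2}\,\Phi(g/s+\rho st).\tag{3}$$

### 2.2 Cumulants of the extended skew-normal distribution

Put $z=g/s$ and $b=\rho s$. Given $S=s$ and selection, the outcome is distributed as $\mu+bX_z+\sqrt{v-b^2}\,Z$. Here $X_z$ is a standard normal variable conditioned to exceed $-z$, and $Z$ is an independent standard normal. The cumulants of this outcome are
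$$\kappa_1=\mu+b\zeta_1(z),\qquad\kappa_2=v+b^2\zeta_2(z),\qquad\kappa_k=b^k\zeta_k(z)\quad(k\ge3).\tag{4}$$
Let $m(v,g)=s\,\zeta_1(g/s)$ and $q=\zeta_4/\zeta_3^{4/3}$.

**Proposition 1.**

1. On $\mathbb R$ we have $\zeta_1>0$, $-1<\zeta_2<0$ and $\zeta_3>0$. For each $k\ge2$, the functions $\zeta_k(z)$ and $z\zeta_{k+1}(z)$ are bounded.
2. For fixed $(g,\rho)$, we have $\partial_vm>0$ and $\partial_v\kappa_2\ge1-\rho^2$.
3. There is $z_0>0$ such that $\zeta_4>0$ and $q'<0$ on $(-\infty,z_0)$.

**Proposition 2.** Let $z,\tilde z$ lie in a compact subset of $(-\infty,z_0)$, let $b,\tilde b$ be bounded, and let $r\asymp|b|+|\tilde b|$. Put $d_k=b^k\zeta_k(z)-\tilde b^k\zeta_k(\tilde z)$. Then
$$r^4|\Delta z|+r^3|\Delta b|+|d_1|^4\lesssim|d_3|+|d_4|,\qquad|d_k|\lesssim r(|d_3|+|d_4|)\ \text{ for each }k\ge5.$$
Moreover, $d_4=B^4\{q(z)-q(\tilde z)\}+O(r|d_3|)$ for some $B\asymp r$.

*Proof.* See Appendix A for both propositions. ∎

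## 3 The classical Heckman sample selection model

Our lower bounds compare two parameters whose slopes are all zero. By Le Cam's two-point bound, $R_n\ge|\Delta\mu|/4$ whenever the two laws of the sample are within total variation distance $1/2$.

For $z,\alpha\in\mathbb R$, $K>\alpha^2$ and small $\varepsilon>0$, let $\theta_\varepsilon(z,\alpha)$ be the SLn parameter with
$$\mu=-\varepsilon\alpha\zeta_1(z),\qquad v=1+\varepsilon^2\{K-\alpha^2\zeta_2(z)\},\qquad\rho=\varepsilon\alpha/\sqrt v,\qquad g=z\sqrt v .$$
Its selection probability is $\Phi(z)$. It satisfies (2) for small $\varepsilon$ if $z$ is interior to $\mathcal I$.

**Proposition 3.** For a common $K$, the laws of a selected outcome under $\theta_\varepsilon(z,\alpha)$ and $\theta_\varepsilon(\tilde z,\tilde\alpha)$ have $\chi^2$ divergence $O(\varepsilon^6)$. The divergence is $O(\varepsilon^8)$ if $\alpha^3\zeta_3(z)=\tilde\alpha^3\zeta_3(\tilde z)$.

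*Proof.* A selected outcome has the law of $Z+\varepsilon X$, where $X$ is independent of $Z$, is sub-Gaussian, and does not depend on $\varepsilon$. By (4), the first three cumulants of $X$ are $0$, $K$ and $\alpha^3\zeta_3(z)$.

The density is $\phi(y)\,\mathrm Ee^{\varepsilon Xy-\varepsilon^2X^2/2}$, which is at least $\phi(y)e^{-\varepsilon^2K/2}$ by Jensen's inequality. Expanding in Hermite polynomials gives
$$\chi^2\le e^{\varepsilon^2K/2}\sum_k\varepsilon^{2k}(\mathrm EX^k-\mathrm E\tilde X^k)^2/k!.$$
Both claims follow from $\mathrm E|X|^k\le(C\sqrt k)^k$. ∎

Taking $\tilde z=z$, $\alpha=1=-\tilde\alpha$ and $\varepsilon=cn^{-1/6}$ recovers the familiar bound
$$R_n(\mathrm{SLn})\gtrsim n^{-1/6}.\tag{5}$$
Within the SLn model the third cumulants cannot be matched as well, because the selection rate fixes $z$.

## 4 The Heckman selection–contaminated normal model

### 4.1 Hidden inliers

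**Proposition 4.** Let $\min\mathcal I<0$ and $0<\delta<1/2$. For large $n$ there are an SLn parameter and an SLcn parameter, both satisfying (2), such that:

- the SLcn parameter has a fixed inlier proportion $1-\nu_1\in(0,\delta)$, and $\nu_2\asymp1/\log n$;
- the laws of the sample are within total variation distance $1/2$;
- the outcome intercepts differ by at least $cn^{-1/8}$, where $c$ may depend on $\delta$.

*Proof.* Choose $\tilde z<z<0$ interior to $\mathcal I$ with $\nu_1:=\Phi(\tilde z)/\Phi(z)>1-\delta$. Put $\alpha=\zeta_3(z)^{-1/3}$, $\tilde\alpha=\zeta_3(\tilde z)^{-1/3}$ and $\varepsilon=cn^{-1/8}$. The SLn parameter is $\theta_\varepsilon(\tilde z,\tilde\alpha)$. To obtain the SLcn parameter, start from $\theta_\varepsilon(z,\alpha)$ and move mass $1-\nu_1$ of $H$ to the variance $g^2/(4\log n)$.

An inlier is selected with probability $\Phi(-2\sqrt{\log n})\le n^{-2}$. Declaring all inliers unselected therefore changes the law of the sample by at most $1/n$. After this change the two selection probabilities agree. Proposition 3 bounds the $\chi^2$ divergence per unit by $Cc^8/n$, which gives the second claim for small $c$.

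Finally, $\zeta_1/\zeta_3^{1/3}$ is strictly decreasing on $(-\infty,0)$, since $\zeta_2<0<\zeta_4$ there. Hence $|\Delta\mu|\asymp\varepsilon$. ∎

This cost is paid even when no contamination is present. Let $\min\mathcal I<0$, and take any confidence interval for the outcome intercept with coverage at least 95% throughout the SLcn model. Under the exactly normal parameter of Proposition 4, it contains both intercepts with probability at least $0.4$. Its expected length there is thus at least $cn^{-1/8}$.

### 4.2 Quantitative identifiability

Let $D=\int e^{|y|}|f-\tilde f|\,dy$. The next result shows that no example is worse than Proposition 4.

**Proposition 5.** All SLcn parameters $\theta,\tilde\theta$ obeying (2) satisfy $|\Delta\mu|^4\lesssim D$. The stronger bound $|\Delta\mu|^3\lesssim D$ holds if $\min\mathcal I>0$, and also if $H$ and $\tilde H$ are supported in $[1/M,M]$.

*Proof.* See Appendix A. ∎

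One might hope to match the fourth cumulants in Proposition 4 by slightly contaminating the normal parameter. This fails because $q$ is decreasing. The normal parameter already has the larger fourth cumulant, and visible contamination raises it further.

### 4.3 Minimax rates

**Theorem 1.** Assume (2).

1. If $\min\mathcal I<0$, then $R_n(\mathrm{SLcn})\asymp n^{-1/8}$.
2. If $\min\mathcal I>0$, then $R_n(\mathrm{SLcn})\asymp n^{-1/6}$. The same rate holds for every $\mathcal I$ if both variances are restricted to $[1/M,M]$.

*Proof.* See Appendix A. ∎

## 5 The selection model with an unknown scale mixture

With more components, a mixing law can hide some of its mass and spread out the rest. A spread of the same order as $\rho$ allows the two observed distributions to be matched with exponentially small error.

**Proposition 6.** Let $\min\mathcal I<0$ and $\delta>0$. For large $n$ there are two SLsm parameters satisfying (2), with zero slopes, such that:

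- each mixing law gives mass at least $1-\delta$ to $[1-\delta,1+\delta]$;
- the laws of the sample are within total variation distance $O(1/n)$;
- the outcome intercepts differ by at least $c/\sqrt{\log n}$.

The constants may depend on $\delta$.

**Proposition 7.** Let $\max\mathcal I<0$ and $D_0=\int|f-\tilde f|\,dy$. All SLsm parameters obeying (2) with $D_0\le1/2$ satisfy $|\Delta\mu|\lesssim\{\log(1/D_0)\}^{-1/2}$.

**Theorem 2.** Assume (2). If $\min\mathcal I<0$, then $R_n(\mathrm{SLsm})\gtrsim(\log n)^{-1/2}$. If $\max\mathcal I<0$, then $R_n(\mathrm{SLsm})\asymp(\log n)^{-1/2}$.

*Proof.* See Appendix B for all three results. ∎

## 6 Conclusions

Under (2), contamination does not change the minimax exponent when the selection indices are positive and bounded away from zero. When negative indices are allowed, the worst-case sample size for accuracy $\varepsilon$ rises from order $\varepsilon^{-6}$ to order $\varepsilon^{-8}$. A fixed lower bound on the inlier variance removes this loss. For an unknown scale mixture with negative indices bounded away from zero, the required sample size is $\exp\{\Theta(\varepsilon^{-2})\}$. The lower bounds carry over to every larger model.

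We have not determined the SLcn rate when $\min\mathcal I=0$, or the SLsm rate when $\max\mathcal I\ge0$. Our upper bounds require bounded mixing laws, so they do not cover Student's $t$ errors. They are attained by minimum distance estimators, and we make no claim about computational cost or about the ECM algorithm.

## Appendix A

**Proof of Proposition 1.** (1) The inequalities are classical (Sampford, 1953). As $z\to\infty$, each $\zeta_k$ decays faster than any power of $z$. For $z<0$ we have $P(X_z+z>u)\le e^{-|z|u}$. For $k\ge3$, $\zeta_k(z)$ is the $k$th cumulant of $X_z+z$, so it is $O(|z|^{-k})$ as $z\to-\infty$.

(2) Let $X\sim N(0,v)$ be conditioned on $X>-g$. Its mean is $m>0$, and $\bar X=X-m$ has $\mathrm E\bar X^3=s^3\zeta_3>0$. These laws form an exponential family in $-1/(2v)$ with statistic $X^2$. Hence
$$2v^2\partial_vm=\mathrm E\bar X^3+2m\,\mathrm E\bar X^2>0,\qquad 2v^2\partial_v\mathrm{Var}X=\mathrm{Var}(\bar X^2)+2m\,\mathrm E\bar X^3>0 .$$
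Now use $\kappa_2=(1-\rho^2)v+\rho^2\mathrm{Var}X$.

(3) The derivative $q'$ has the sign of $3\zeta_3\zeta_5-4\zeta_4^2$. Suppose that this expression vanishes at a point $z_1$ where $\zeta_4(z_1)>0$. Choose
$$R(z)=a_0+a_1z+\frac{a_2}{a_3-z},\qquad a_2>0,\quad a_3>z_1,$$
to agree with $\zeta_1$ through the third derivative at $z_1$. Since $3R''R''''=4R'''^2$, the fourth derivatives agree too. On $(-\infty,z_1]$ the function $R$ is convex, with $R(z_1)>0>R'(z_1)$, so it is positive there.

The function $E=\phi/R-\Phi=\phi\,(1/R-1/\zeta_1)$ has a zero of order at least five at $z_1$ and tends to zero at $-\infty$. By Rolle's theorem, $E'=-\phi\,(zR+R'+R^2)/R^2$ has at least five zeros in $(-\infty,z_1]$, counted with multiplicity. But $(a_3-z)^2(zR+R'+R^2)$ is a polynomial of degree at most four. Thus $E\equiv0$ and $R=\zeta_1$. This is impossible, because $\zeta_1$ is analytic on $\mathbb R$ and $R$ has a real pole. So $q'\ne0$ wherever $\zeta_4>0$.

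With $a=\sqrt{2/\pi}$, the identity $\zeta_2=-z\zeta_1-\zeta_1^2$ gives
$$\zeta_3(0)=2a^3-a\approx0.218,\quad\zeta_4(0)=4a^2-6a^4\approx0.115,\quad\zeta_5(0)=24a^5-20a^3+3a\approx-0.004 .$$
Hence $q'(0)<0$. On the maximal interval $(z_*,0]$ where $\zeta_4>0$, we get $q'<0$ and so $q\ge q(0)>0$. This forces $z_*=-\infty$. Continuity at 0 supplies $z_0$. ∎

**Proof of Proposition 2.** Put $u=b\zeta_3(z)^{1/3}$ and $B=\max(|u|,|\tilde u|)\asymp r$. Then $d_3=\Delta(u^3)$ and $d_4=u^4q(z)-\tilde u^4q(\tilde z)$. The first identity gives $r^2|\Delta u|\lesssim|d_3|$, so $|\Delta(u^4)|\lesssim r|d_3|$. This proves the last assertion.

Since $q'<0$, it follows that $r^4|\Delta z|\lesssim|d_3|+|d_4|$. Also $|\Delta b|\lesssim|\Delta u|+r|\Delta z|$, which bounds $r^3|\Delta b|$. The other claims follow from $|d_k|\lesssim r^k|\Delta z|+r^{k-1}|\Delta b|$, together with $|\Delta z|\lesssim1$ and $|\Delta b|\lesssim r$. ∎

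**Proof of Proposition 5.** Suppose that $D=o(|\Delta\mu|^\ell)$ along a sequence of pairs, where $\ell\in\{3,4\}$ is the asserted exponent. Then $D\to0$.

Each mixing law has a *main* atom in $[1/M,M]$ with weight at least $1/2$, and a second atom, which may coincide with the first. We pass to subsequences freely, so that all bounded quantities converge, and mark limits by $*$. The second atom is called an *inlier* if it tends to 0. Put $r=|\rho|+|\tilde\rho|$.

Statements about power series in $t$ are meant coefficientwise. Each coefficient of $L-\tilde L$ is $O(D)$, and so is each difference of cumulants of the selected outcome.

*Two estimates.* Let $\nu$ be a signed measure on four points $v_0,\dots,v_3\in[0,M]$, possibly repeated, and put $|\nu|_3=\max_{0\le j\le3}|\int v^jd\nu|$. Newton's interpolation formula with divided differences gives
$$\int h\,d\nu=\sum_{j=0}^3h[v_0,\dots,v_j]\int\prod_{l<j}(v-v_l)\,d\nu=O(\|h\|_{C^3}|\nu|_3).\tag{6}$$

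An inlier contributes $\eta\exp(\sum_{k\ge1}c_kt^k/k!)$ to $L$, where $\eta$ is its selected mass and the $c_k$ are given by (4). We have $c_1\to\mu^*+\rho^*g^*_-$ and $c_k\to0$ for $k\ge2$.

For two inliers, Proposition 1(2) gives $|\Delta v|\lesssim|\Delta c_2|+r^2|\Delta g|+r|\Delta\rho|$. For $k\ge3$, Proposition 1(1) shows that $\partial_vc_k$ and $\partial_gc_k$ are $O(|\rho|^ks)$, and that $\partial_\rho c_k=O(|\rho|^{k-1}s)$. Therefore
$$\Delta c_k=o\big(|\Delta c_2|+r^k|\Delta g|+r^{k-1}|\Delta\rho|\big),\qquad k\ge3.\tag{7}$$

*The limits.* The limits $L^*$ and $\tilde L^*$ are entire and have the same coefficients, so they are equal. Let $\bar v$ be the largest limiting atom of positive weight. If $\rho^*\ge0$, then (3) gives
$$\log L^*(t)=\begin{cases}\bar vt^2/2+\mu^*t+O(1),&t\to+\infty,\\(1-\rho^{*2})\bar vt^2/2+(\mu^*-\rho^*g^*)t+O(\log|t|),&t\to-\infty.\end{cases}$$
For $\rho^*<0$ the two ends are exchanged. Hence $\rho^*=\tilde\rho^*$ and $\mu^*=\tilde\mu^*$. If $\rho^*\ne0$, then also $g^*=\tilde g^*$.

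Let $dG=\Phi(g/s)\,dH/p$ be the mixing law among selected units. If $\rho^*=0$, then $L^*=p^*e^{\mu^*t}\int e^{vt^2/2}dG^*$, so $G^*=\tilde G^*$. In this situation $g^*>0\ge\tilde g^*$ is impossible, since it would give
$$\frac1{p^*}=G^*\{0\}+\int_{v>0}\frac{dG^*}{\Phi(g^*/s)}<G^*\{0\}+\int_{v>0}\frac{dG^*}{\Phi(\tilde g^*/s)}\le\frac1{p^*}.$$
Up to exchanging $\theta$ and $\tilde\theta$, the following four cases are therefore exhaustive. Only the first two can occur under the hypotheses for $\ell=3$.

*Case 1: $\rho^*\ne0$.* By reflection we may take $\rho^*>0$. Let $H^\circ$ be $H$ without its inlier. A parameter with no inlier is given one of weight zero. Put
$$N=|\Delta\mu|+|\Delta g|+|\Delta\rho|+|H^\circ-\tilde H^\circ|_3+|\Delta\eta|+\tilde\eta(|\Delta c_1|+|\Delta c_2|).$$
Suppose $D=o(N)$. Dividing $L-\tilde L$ by $N$ and using (6) and (7), we obtain at the limiting parameters
$$\mathcal L\mathcal K+\int(a_1t\mathcal K+a_2\partial_g\mathcal K+a_3\partial_\rho\mathcal K)\,d\tilde H^{\circ*}+e^{\rho^*g^*_-t}A(t)=0.\tag{8}$$
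Here $A$ is a polynomial, and $\mathcal Lh=\sum_{v,j}a_{vj}h^{(j)}(v)$ is a finite sum over positive points $v$. The objects $\mathcal L,a_1,a_2,a_3,A$ are not all zero.

Each positive point $v$ contributes to (8) a term
$$e^{vt^2/2}\{P_v(t)\,\Phi(g^*/s+\rho^*st)+Q_v(t)\,\phi(g^*/s+\rho^*st)\},$$
where $Q_v$ is a polynomial and $P_v=\sum_ja_{vj}(t^2/2)^j+a_1t\,\tilde H^{\circ*}\{v\}$.

Suppose there is a largest $v$ with $(P_v,Q_v)\ne0$. If $P_v\ne0$, its term dominates (8) as $t\to+\infty$. If $P_v=0$, the $Q_v$ term dominates as $t\to-\infty$. Both are impossible, so all $P_v$ and $Q_v$ vanish, and then $A=0$.

The even and odd parts of $P_v$ give $\mathcal L=0$ and $a_1=0$. At the main atom of $\tilde H^{\circ*}$, $Q_v$ is then a positive multiple of $a_2/s+a_3st$, so $a_2=a_3=0$. This contradiction shows that $|\Delta\mu|\le N\lesssim D$.

*Case 2: $\rho^*=0$, and either there is no inlier or $g^*,\tilde g^*>0$.* On the relevant compact range of $(v,g)$, the functions $s^k\zeta_k(g/s)$ and $1/\Phi(g/s)$ are smooth. When $g^*>0$ this holds up to $v=0$, by the rapid decay of $\phi$. Extend them smoothly to all real $v$.

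Let $a,V,U$ be the mean, variance and third central moment of $G$. For $k\ge2$, the $k$th cumulant $K_k(\rho,g,G)$ of the selected outcome is a polynomial in $\rho$ with the parity of $k$. Its coefficients are polynomials in $G$-integrals of smooth functions. They differ by $O(V)$ from the coefficients for $G=\delta_a$, which are given by (4). At $\rho=0$ we have $K_2=a$, $K_4=3V$ and $K_6=15U$. It follows that
$$|\partial_\rho K_2|\lesssim|\rho|,\qquad|\partial_\rho K_4|+|\partial_\rho K_6|\lesssim|\rho|(\rho^2+V).$$

Put $d=|\Delta\rho|$, $e=|\Delta a|+|\Delta g|$ and $W=|\Delta V|+|\Delta U|$. By (6), replacing $(g,G)$ by $(\tilde g,\tilde G)$ changes each coefficient by $O(e+W)$. In the identity $1/p=\int dG/\Phi(g/s)$, the right side has $g$-derivative at most $-c$ for fixed $G$. Hence $|\Delta g|\lesssim D+|\Delta a|+W$. Comparing the even cumulants gives
$$|\Delta a|\lesssim D+rd+r^2(e+W),\qquad W\lesssim D+rd(r^2+V)+r^2(e+W).$$
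Since $r\to0$, we conclude that
$$e\lesssim D+rd,\qquad W\lesssim D+rd(r^2+V).\tag{9}$$

The third cumulant is
$$K_3=3\rho(1-\rho^2)\,\mathrm{Cov}_G(v,m)+\rho^3\{a^{3/2}\zeta_3(g/\sqrt a)+O(V)\},$$
where the braces do not depend on $\rho$. The covariance equals $V$ times the divided difference of $m$ at the two atoms. By Proposition 1(2) and compactness it is at least $cV$. Thus $\partial_\rho K_3\gtrsim\rho^2+V$ for small $\rho$.

Write the covariance as $\int y\,m(a+y,g)\,dG_0(y)$, where $G_0$ is $G$ centred. Changing $(a,g)$ alters it by $O(Ve)$, and changing $G_0$ alters it by $O(W)$, by (6). Using (9),
$$d(r^2+V)\lesssim D+r(W+Ve)+r^3(e+W)\lesssim D+r^2d(r^2+V).$$
So $d^3\le dr^2\lesssim D$. The selected mean is $\mu+\rho\int m\,dG$, and therefore $|\Delta\mu|\lesssim D+d+r(e+W)\lesssim D^{1/3}$.

*Case 3: $\rho^*=0$, $g^*,\tilde g^*\le0$, and both parameters have inliers.* Since $G^*=\tilde G^*$, the main atoms have a common limit $v^*>0$ and a common limiting selected mass. Write the main term of $L$ as $\exp(\sum_{k\ge0}\kappa_kt^k/k!)$, and put
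$$N=\sum_{k=0}^4|\Delta\kappa_k|+|\Delta\eta|+\tilde\eta\sum_{k=1}^4|\Delta c_k|.$$

Proposition 2, applied to the main atoms, gives $r^4|\Delta z|+r^3|\Delta b|\lesssim N$ and $\Delta\kappa_k=o(N)$ for $k\ge5$. By (4), their variances satisfy $|\Delta v|\lesssim N+r|\Delta b|+r^2|\Delta z|$. As $g=zs$ and $\rho=b/s$, we get $r^4|\Delta g|+r^3|\Delta\rho|\lesssim N$. So (7) gives $\tilde\eta\,\Delta c_k=o(N)$ for $k\ge5$.

Consequently $(L-\tilde L)/N\to e^{\mu^*t}\{e^{v^*t^2/2}P(t)+Q(t)\}$, where the polynomials $P,Q$ are not both zero. This limit is nonzero, so $N\lesssim D$. Proposition 2 now gives $|\Delta\mu|\le|\Delta\kappa_1|+|d_1|\lesssim D^{1/4}$.

*Case 4: $\rho^*=0$, $g^*,\tilde g^*\le0$, and only $\theta$ has an inlier.* Here $G^*=\tilde G^*=\delta_{v^*}$. Hence the inlier's share $\eta_0=\eta/p$ and the variance $\tilde V$ of $\tilde G$ both tend to zero. Define $(b,z)$ at the main atom of $H$, and $(\tilde b,\tilde z)$ at the mean $\tilde a$ of $\tilde G$.

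Under $\theta$, the cumulant generating function of the selected outcome is that of the main component plus $\eta_0\{e^{-v^*t^2/2}-1+o(1)\}$.

Under $\tilde\theta$, the description of $K_k$ in Case 2 applies. The $k$th cumulant, for $k\ge3$, is $\tilde b^k\zeta_k(\tilde z)+o(\tilde V)$, plus $(2j-1)!!$ times the $j$th cumulant of $\tilde G$ when $k=2j$. The third and fourth cumulants of the two-point law $\tilde G$ are $y\tilde V$ and $y^2\tilde V-2\tilde V^2$, where $y$ is the sum of its atoms minus $2\tilde a$. Because $\tilde\theta$ has no inlier, $y^*>-v^*$.

Put $N=|d_3|+|d_4|+\eta_0+\tilde V$, and suppose $D=o(N)$. By Proposition 2, $d_6$ and $d_8$ are $o(N)$. Comparing cumulants of orders 3, 4, 6 and 8 shows that each of
$$d_3,\qquad d_4+3v^{*2}\eta_0-3\tilde V,\qquad v^{*3}\eta_0+y\tilde V,\qquad v^{*4}\eta_0-y^2\tilde V$$
is $o(N)$. The last two give $(v^*+y)\eta_0=o(N)$, so $\eta_0=o(N)$. Then $d_4=3\tilde V+o(N)\gtrsim N$. Since $q$ is decreasing and Lipschitz on the relevant range, Proposition 2 yields $\tilde z-z\gtrsim N/r^4$.

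On the other hand, $p\le\Phi(z)+\eta_0$ and $1/\tilde p=1/\Phi(\tilde z)+O(\tilde V)$. These imply $\tilde z-z\lesssim D+\eta_0+\tilde V\lesssim N$, a contradiction because $r\to0$. Hence $N\lesssim D$. Comparing means gives $|\Delta\mu|\lesssim D+N+|d_1|\lesssim D^{1/4}$.

Every case contradicts the choice of the sequence. ∎

**Proof of Theorem 1.** The lower bounds are (5) and Proposition 4.

For the upper bounds, write $\vartheta=(\boldsymbol\beta,\boldsymbol\gamma,\rho,H)$ and let $f_{\vartheta,i}$ be the subdensity of unit $i$. Let $\bar D$ be the average of $D$ over the units. Take a countable $\bar D$-dense set $\mathcal N$ of parameters. Let $\mathcal A$ consist of the sets $\{(i,y):f_{\vartheta,i}(y)>f_{\tilde\vartheta,i}(y)\}$ with $\vartheta,\tilde\vartheta\in\mathcal N$. Put
$$\hat F(A)=\frac1n\sum_iC_ie^{|Y_{1i}|}\mathbb 1_A(i,Y_{1i}),\qquad F_\vartheta(A)=\mathrm E_\vartheta\hat F(A).$$
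Let $\hat\vartheta\in\mathcal N$ minimize $\sup_{\mathcal A}|\hat F-F_\vartheta|$ to within $1/n$. For two points of $\mathcal N$ we have $\bar D\le2\sup_{\mathcal A}|F_\vartheta-F_{\tilde\vartheta}|$. So the triangle inequality gives, for the true $\vartheta$,
$$\bar D(\hat\vartheta,\vartheta)\lesssim\inf_{\tilde\vartheta\in\mathcal N}\bar D(\tilde\vartheta,\vartheta)+\sup_{\mathcal A}|\hat F-F_\vartheta|+1/n.\tag{10}$$

The real field expanded by the Pfaffian functions $\exp$ and $\Phi$ is o-minimal (Wilkie, 1999). Every definable family of sets in an o-minimal structure has finite VC dimension (Laskowski, 1992). Viewed as sets of points $(\boldsymbol x,\boldsymbol w,y)$, the members of $\mathcal A$ are traces of one such family.

The envelope $e^{|Y_{1i}|}$ has bounded second moment. Symmetrization and the uniform entropy bound (van der Vaart and Wellner, 1996, proof of Theorem 2.14.1), which need only independence, give $\mathrm E\sup_{\mathcal A}|\hat F-F_\vartheta|\lesssim n^{-1/2}$. With $\ell=4$ in part 1 and $\ell=3$ in part 2, Proposition 5 yields
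$$\mathrm E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_n^\ell\le\mathrm E\,\frac1n\sum_i|\boldsymbol x_i^\top(\hat{\boldsymbol\beta}-\boldsymbol\beta)|^\ell\lesssim\mathrm E\bar D(\hat\vartheta,\vartheta)\lesssim n^{-1/2}.\qquad∎$$

## Appendix B

**Proof of Proposition 6.** *Step 1: the finite-dimensional parameters.* Let $m_1(z)=\partial_vm(1,z)=(\zeta_1-z\zeta_2)/2>0$. Since $m_1'(0)=0<\zeta_4(0)$, the analytic function $m_1/\zeta_3^{1/3}$ is not constant. Choose negative $z_1,z_2\in\mathcal I$, as close together as we wish, at which its values differ. We can then choose $\alpha_1,\alpha_2>0$ such that
$$\{\alpha_1m_1(z_1)-\alpha_2m_1(z_2)\}\,\{\alpha_1^3\zeta_3(z_1)-\alpha_2^3\zeta_3(z_2)\}<0.\tag{11}$$
This condition is open, so we may also require $\alpha_1\zeta_1(z_1)\ne\alpha_2\zeta_1(z_2)$.

For $j=1,2$, set $g_j=z_j$, $\rho_j=\varepsilon\alpha_j$ and $\mu_j=-\varepsilon\alpha_j\zeta_1(z_j)$. Thus $|\mu_1-\mu_2|\asymp\varepsilon$. Put $\hbar=\varepsilon^2$.

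*Step 2: a curve on which the two kernels are proportional.* Given $v$ and selection, the moment generating function is $e^{vt^2/2}E_j(v,\varepsilon t)$, where
$$E_j(v,\tau)=e^{-\alpha_j\zeta_1(z_j)\tau}\,\frac{\Phi(z_j/s+\alpha_js\tau)}{\Phi(z_j/s)}=E_j^+(v,\xi)+\tau E_j^-(v,\xi),\qquad\xi=\tau^2/2 .$$
The vector $\mathbf E_j=(E_j^+,E_j^-)$ is analytic near $(v,\xi)=(1,0)$, and $E_j^+(v,0)=1$. The ratio $\tau E_j^-/E_j^+$ is the hyperbolic tangent of the odd part of $\log E_j$. Hence
$$E_j^-/E_j^+=\alpha_jm_1(z_j)(v-1)+\tfrac13\alpha_j^3\zeta_3(z_j)\,\xi+O(|v-1|^2+|\xi|^2).$$
By (11) and the implicit function theorem, $\det(\mathbf E_1,\mathbf E_2)$ vanishes to first order on an analytic curve $\xi=\xi_0(v)$, with $\xi_0(1)=0$ and $\xi_0'(1)>0$.

Use the coordinates $(v,y)$, where $y=\xi-\xi_0(v)$. The $v$-derivative at fixed $\xi$ becomes $\partial=\partial_v-\xi_0'\partial_y$. Let $\chi(v)$ be the value of $E_2^+/E_1^+$ at $y=0$. Then $\chi\mathbf E_1-\mathbf E_2=y\mathbf W$ with $\mathbf W$ analytic, and $\det(\mathbf E_2,\mathbf W)\ne0$ at $(1,0)$.

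Choose $R>0$ so that these functions are analytic, with nonzero determinant, near the polydisc $|v-1|,|y|\le2R$. For $\mathbf Q=Q_1\mathbf E_2+Q_2\mathbf W$ we then have
$$\partial\mathbf Q=F_1\mathbf E_2+F_2\mathbf W,\qquad F_l=\partial Q_l+\Gamma_{l1}Q_1+\Gamma_{l2}Q_2,$$
with fixed analytic functions $\Gamma_{ll'}$. All functions in Steps 2 and 3 are real for real arguments.

*Step 3: an approximate identity.* We construct functions $A^k(v)$, $B^k(v)$ and $Q_l^k(v,y)$, where $k$ is an index. With $F_l^k$ formed from $(Q_1^k,Q_2^k)$ and $F_l^{-1}=0$, they will satisfy
$$B^k=yQ_1^k+F_1^{k-1},\qquad yA^k=yQ_2^k+F_2^{k-1},\qquad F_2^k(v,0)=0.\tag{12}$$
Start with $B^0=Q_1^0=0$ and $A^0=Q_2^0=\exp\{-\int_1^v\Gamma_{22}(u,0)\,du\}$. Write $\mathcal Th=\{h(v,y)-h(v,0)\}/y$. Given level $k$, set
$$B^{k+1}=F_1^k(v,0),\qquad Q_1^{k+1}=-\mathcal TF_1^k,$$
$$A^{k+1}=\psi+\mathcal TF_2^k(v,0),\qquad Q_2^{k+1}=A^{k+1}-\mathcal TF_2^k .$$
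The first two equations of (12) hold for any $\psi(v)$. The third holds when $\psi$ solves
$$\psi'+\Gamma_{22}\psi=-\xi_0'\,\partial_y\mathcal TF_2^k-\Gamma_{21}Q_1^{k+1}\quad\text{on }y=0,\qquad\psi(1)=0 .$$

Fix an integer $J$, and let $\|\cdot\|_k$ be the supremum on the polydisc of radius $R(2-k/J)$. Cauchy's estimate gives $\|F^k\|_{k+1}\le CJ\|Q^k\|_k$.

No other operation requires shrinking the polydisc. The map $\mathcal T$ is bounded by the maximum principle. The $y$-derivative in the equation for $\psi$ is taken at the centre $y=0$. Solving that linear equation is also a bounded operation. So all functions of level $k$ have $\|\cdot\|_k\le C(C_1J)^k$, with $C,C_1$ independent of $k$ and $J$.

Take $J=\lfloor c_0/(C_1\hbar)\rfloor$ for a small fixed $c_0\in(0,1)$. Put $A=\sum_{k<J}\hbar^kA^k$, and define $B$ and $\mathbf Q$ likewise. Summing (12) leaves only the term $\hbar^JF^{J-1}=O(c_0^J)$. Thus, on the polydisc of radius $R$,
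$$A\chi\,\mathbf E_1-(A-B)\,\mathbf E_2=(y+\hbar\partial)\mathbf Q+O(e^{-c/\hbar}).\tag{13}$$
Moreover $|A-A^0|+|B|\le Cc_0/(1-c_0)$. For small $c_0$ and real $v$, both $A$ and $A-B$ therefore lie between positive constants.

*Step 4: the mixing laws.* Choose a closed interval $\mathcal V$ centred at 1, with radius at most $\min(R,\delta,1/4)$, on which $\chi>0$, $\xi_0'>0$ and $|\xi_0|\le R/2$. Put $\Xi(v)=\int_1^v\xi_0\asymp(v-1)^2$. Define positive measures on $\mathcal V$ by
$$dG_1=A\chi\,e^{-\Xi/\hbar}dv,\qquad dG_2=(A-B)\,e^{-\Xi/\hbar}dv .$$

Let $t=\mathrm ix$ with $x$ real and $\hbar x^2\le R$. Then $\xi=-\hbar x^2/2\in[-R/2,0]$ and $vt^2/2=v\xi/\hbar$. Multiply (13) by $e^{(v\xi-\Xi)/\hbar}$ and integrate over $\mathcal V$ at fixed $\xi$. The first term on the right becomes the total derivative $\hbar\,\partial\{e^{(v\xi-\Xi)/\hbar}\mathbf Q\}$, whose boundary values are $O(e^{-c/\hbar})$. Therefore
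$$\int e^{vt^2/2}E_1(v,\varepsilon t)\,dG_1-\int e^{vt^2/2}E_2(v,\varepsilon t)\,dG_2=O(e^{-c/\hbar}).$$
Both measures have mass of order $\varepsilon$, and the case $t=0$ shows that their masses differ by $O(e^{-c/\hbar})$. So the estimate persists after we normalize them to probability measures.

For $\hbar x^2>R$, the normal summand in Section 2.2 bounds both characteristic functions by $e^{-x^2/4}$. By Plancherel's theorem, the two densities of the selected outcome are $O(e^{-c/\hbar})$ apart in $L^2$. Their second moments are bounded, so the same holds in $L^1$ with a smaller $c$.

Fix $p$ slightly below $\min_j\Phi(z_j)$. On $\mathcal V$, set $dH_j=p\,dG_j/\Phi(z_j/s)$. Since $G_j\to\delta_1$ as $\hbar\to0$, this part has mass tending to $p/\Phi(z_j)<1$. That limit is as close to 1 as we wish. Place the remaining mass at $z_j^2/(4\log n)$, where the selection probability is at most $n^{-2}$.

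The laws of one observation now differ by $O(e^{-c/\hbar}+n^{-2})$ in total variation. Taking $\hbar=c/(2\log n)$ completes the proof. ∎

**Proof of Proposition 7.** We may assume that $D_0$ is small. Let $T=c\sqrt{\log(1/D_0)}$; if $D_0=0$, let $T$ be arbitrarily large. For $|t|\le T$, the Cauchy–Schwarz inequality gives $|L-\tilde L|\le D_0^{1/2}e^{CT^2}$, and Jensen's inequality gives $L,\tilde L\ge e^{-CT}$. For small $c$ it follows that
$$|\log L(t)-\log\tilde L(t)|\le e^{-T^2},\qquad|t|\le T.\tag{14}$$

By exchange and reflection, assume $\rho\ge|\tilde\rho|$, and put $\tau=\rho T$. Comparing the selected means gives $|\Delta\mu|\lesssim\rho+e^{-T^2}$. This proves the claim when $\tau$ is bounded. So let $\tau$ exceed a large constant, to be chosen last. Then $|\Delta\mu|\lesssim\rho$.

*Step 1: expansions.* Put $\omega=\sqrt{1-\rho^2}$ and $\Lambda(u)=\log\int e^{uv}dH$. Let $\mathrm E_u$ denote expectation under $e^{uv-\Lambda(u)}dH$. By (2), this law gives mass at most $2e^{-u/(2M)}$ to $\{v<1/(2M)\}$. In particular, $\Lambda'(u)\in[1/(4M),M]$ for large $u$.

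Let $|t|$ lie between a fixed positive multiple of $T$ and $T$. Since $z<0$, we have $\Phi(z+x)\le e^{-x_-^2/2}$. For $v\ge1/(2M)$ we also have $\Phi(z+x)\ge e^{-x_-^2/2-C(1+|x|)}$. So both parameters satisfy
$$\log L(t)=\mu t+\Lambda\big(\{t^2-(\rho t)_-^2\}/2\big)+O(\tau).$$
Apply this at $t=-T$ and $t=\omega T$, and subtract. For $\theta$ the two $\Lambda$ terms cancel. Using (14), $|\Delta\mu|T\lesssim\tau$ and $\tilde\Lambda'\ge c$, we obtain
$$|(1-\tilde\rho_+^2)-(1-\tilde\rho_-^2)(1-\rho^2)|\lesssim\tau/T^2=\rho^2/\tau .$$
If $\tilde\rho\le0$, the left side would be at least $\rho^2$. Hence $\tilde\rho>0$ and
$$|\Delta\rho|\lesssim\rho/\tau=1/T.\tag{15}$$

For positive $t$ in the same range, both parameters now satisfy
$$\log L(t)=\mu t+\Lambda(t^2/2)+O(e^{-c\tau^2}),\tag{16}$$
$$\log L(-t)=-(\mu-\rho g)t+\Lambda(\omega^2t^2/2)-\log(\rho t)+\log\mathrm E_{\omega^2t^2/2}\Big[\frac{\phi(g/s)}s\Big]+O(1/\tau).\tag{17}$$
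For (16), use $\Phi(z+\rho st)=1-O(e^{-c\tau^2})$ on $\{v\ge1/(2M)\}$. For (17), use
$$\Phi(z-\rho st)=\phi(z)\,e^{\rho gt-\rho^2vt^2/2}/\zeta_1(z-\rho st).$$
On the same set, $\zeta_1(z-\rho st)=\rho st+O(1)$. On its complement, $\phi(z)/\zeta_1(z-\rho st)$ and $\phi(g/s)/s$ are bounded, and the tilted mass is $O(e^{-cT^2})$.

*Step 2: points where both tilted laws concentrate.* Fix a small $\lambda\in(0,1)$ and $j\in\{0,1,2\}$. For $t\in[\lambda^jT/2,\lambda^jT]$, put $u=\omega^2t^2/2$ and $\tilde u=\tilde\omega^2t^2/2$. By (15), $|u-\tilde u|\le C\tau\le h$, where $h=CT^2/\tau$.

The range of $u$ contains at least $c\tau$ disjoint windows $[u-2h,u+2h]$. The functions $\Lambda'$ and $\tilde\Lambda'$ are nondecreasing and bounded, so on some window both vary by $O(1/\tau)$. Let $t_j$ correspond to its centre $u$, and put $\hat v_j=\Lambda'(u)$.

By (14) and (16), $\Lambda(x)-\tilde\Lambda(x)=-\Delta\mu\sqrt{2x}+O(e^{-c\tau^2})$ on this window. Comparing secant slopes shows that $\Lambda'$ and $\tilde\Lambda'$ both equal $\hat v_j+O(1/\tau)$ there. Hence $\mathrm E_ue^{\pm h(v-\hat v_j)}\le e^{Ch/\tau}$, and Jensen's inequality gives
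$$\mathrm E_u|v-\hat v_j|\lesssim1/\tau+1/h\lesssim1/\tau .$$
The same bound holds for $\tilde{\mathrm E}_{\tilde u}$. The function $\phi(g/s)/s$ is Lipschitz in $v\in(0,M]$, uniformly in $g\in\mathcal I$. So at $t=t_j$, for both parameters, the expectation in (17) may be replaced by the value at $v=\hat v_j$.

*Step 3: three linear equations.* At $t=t_j$, both parameters satisfy
$$\log L(-t)-\log L(\omega t)=-\{(1+\omega)\mu-\rho g\}t-\log\big(\rho t\sqrt{2\pi\hat v_j}\big)-\frac{g^2}{2\hat v_j}+O(1/\tau).$$
Subtract the two versions and use (14)–(16). The result is
$$\frac{\check v_jt_j^2}2\,\Delta(\omega^2)-t_j\,X-\frac{\Delta(g^2)}{2\hat v_j}=O(1/\tau),\qquad X=(1+\tilde\omega)\Delta\mu-\Delta(\rho g),$$
where $\check v_j$ is a value of $\Lambda'$ between $u$ and $\tilde u$.

These are three equations in the unknowns $(T^2\Delta(\omega^2),\,TX,\,\Delta(g^2))$. The entries of row $j$ have sizes $\lambda^{2j}$, $\lambda^j$ and $1$, up to factors depending only on $M$. One term of the determinant has size $\lambda$, and the others are $O(\lambda^2)$. For a small fixed $\lambda$ the inverse matrix is therefore bounded, and $|TX|+|\Delta(g^2)|\lesssim1/\tau$.

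As $g,\tilde g\le\max\mathcal I<0$, we get $|\Delta g|\lesssim1/\tau$. Together with (15),
$$|\Delta\mu|\lesssim|X|+\rho|\Delta g|+|\Delta\rho|\lesssim1/T.\qquad∎$$

**Proof of Theorem 2.** The lower bound follows from Proposition 6.

Let $\max\mathcal I<0$. The one-component subdensity is an integral of a bivariate normal density over the selection region. By the Cauchy–Schwarz inequality for the normal scores, its derivatives in $(\mu,g,\rho,v)$ have $L^1$ norm $O(v^{-1}\Phi(g/s)^{1/2})=O(1)$. Thus $f$ is $L^1$-Lipschitz in $(\mu,g,\rho)$, and in $H$ for the $L^1$ distance between distribution functions.

Distribution functions on $[0,M]$ have $L^1$ entropy $O(1/\epsilon)$ at radius $\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). The vectors $(\boldsymbol x_i^\top\boldsymbol\beta)_i$ and $(\boldsymbol w_i^\top\boldsymbol\gamma)_i$ are bounded in the maximum norm and lie in spaces of fixed dimension. So, for the average $\bar D_0$ of $D_0$ over the units, the model has an $\epsilon$-net $\mathcal N$ with $\log|\mathcal N|\lesssim1/\epsilon$.

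Use the estimator from the proof of Theorem 1 on this net, without the weight $e^{|y|}$, and take $\epsilon=n^{-1/3}$. Then (10) and Hoeffding's inequality give $\mathrm E\bar D_0\lesssim\epsilon+(n\epsilon)^{-1/2}\lesssim n^{-1/3}$.

The expected fraction of units with $D_0>n^{-1/6}$ is therefore $O(n^{-1/6})$. On those units $|\Delta\mu|\le2M$, and on the others Proposition 7 applies. Hence
$$\mathrm E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_n^2\lesssim n^{-1/6}+1/\log n.\qquad∎$$
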